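# No Sampling Distribution Is Optimal: The Price of Independence in Stochastic Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic block coordinate methods minimize a finite sum by querying one block of the gradient of one component at a time. Their design has centered on finding the best distribution from which to draw these queries independently. We prove that every such distribution can be polynomially suboptimal.

Let each component depend on at most $D$ blocks. For every $\delta>0$ we give smoothness constants under which a nested, dependent sampling scheme needs $\mathrm{polylog}(D)\log(1/\epsilon)$ data passes, while every method with independent sampling needs $\Omega(D^{1/3-\delta}\log(1/\epsilon))$. The lower bound allows any update rule, any distribution over mini-batches, and full gradient evaluations at any time. The exponent $1/3$ is sharp. For all smoothness constants, an explicit independent scheme is within a factor $\tilde O(D^{1/3})$ of the best adaptive algorithm, apart from $O(\log(1/\epsilon))$ extra passes.

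**CCS Concepts:** Mathematics of computing → Convex optimization; Computing methodologies → Machine learning

**Keywords:** Stochastic block coordinate descent; Sampling; Oracle complexity

## 1. INTRODUCTION

Consider the composite problem

$$w^*=\operatorname*{argmin}_{w}\ \frac1n\sum_{i=1}^n f_i(w)+\sum_{j=1}^m r_j(w_j),\tag{1.1}$$

where $w_1,\dots,w_m$ are the coordinate blocks of $w$. The components $f_i$ are smooth and convex, and the regularizers $r_j$ are $\mu$-strongly convex. A *query* to the pair $(i,j)$ returns the partial gradient $\nabla_jf_i(w)$ at a chosen point.

Zhang and Gu [1] proposed the ASBCD algorithm for this problem and derived the sampling probabilities that optimize its convergence bound. Other doubly stochastic methods use different update rules or distributions [2, 3, 4]. All of them draw the queried pairs independently from a fixed distribution, possibly between full gradient evaluations. This design is known to attain optimal rates when only components, or only blocks, are sampled (see Section 5).

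We ask whether it remains optimal when both are sampled, and we show that it does not. We also determine the worst-case loss. If each component depends on at most $D$ blocks, the loss is

$$D^{1/3}$$

up to subpolynomial factors. The faster algorithm chooses its pairs without looking at any oracle answer, so its advantage comes entirely from dependence between successive samples.

The mechanism is as follows. In our instances, progress requires querying about $k$ particular pairs in order, along any one of many parallel routes. Independent sampling that touches a fraction $\rho$ of the pairs completes a given route with probability about $\rho^k$. A nested sampler can spend the same number of queries finishing a few routes.

**Notation.** Let $L_{ij}$ be the Lipschitz constant of $\nabla_jf_i$ with respect to $w_j$. Set

$$a_{ij}=\frac{L_{ij}}{n\mu},\qquad E=\{(i,j):a_{ij}>0\},\qquad N=|E|,\qquad A=\sum_{e\in E}a_e .$$

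A *data pass* is $N$ queries, and $D$ is the largest number of nonzero entries in a row of $a$. We assume $N\ge2$ and that no row or column of $a$ vanishes.

From now on we divide $f_i$ by $n\mu$ and $r_j$ by $\mu$. The objective becomes $\sum_if_i+\sum_jr_j$, with block constants $a_{ij}$ and strong convexity $1$. We write $\mathcal B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

## 2. THE PROPOSED ALGORITHM

The algorithm uses a rooted tree whose leaves are the blocks. We identify each node with the set of blocks below it. Each component is *attached* to the lowest internal node containing all the blocks on which it depends.

For a child $C$ of a node $B$, let $R_C$ be the sum of the regularizers in $C$ and the components attached at or below $C$. Define

$$\Lambda_C=\big\|(\sqrt{a_{ij}})_{i\text{ attached to }B,\ j\in C}\big\|_{\rm op}^2,\qquad \nu_C=16+4\sqrt{\Lambda_C}.$$

When the tree is a star, $\Lambda_j=\sum_ia_{ij}$. In that case we also allow a set $Z\subseteq E$ of *lazy* pairs, with rates $p_e>0$ satisfying

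$$\sum_{j:(i,j)\in Z}\omega_{ij}\le1\quad\text{for all } i,\qquad\text{where }\omega_e=2a_e/p_e^2.\tag{2.1}$$

For other trees, $Z=\emptyset$. At a node $B$ we set $\eta=1/(\sum_C\nu_C+\sum_{e\in Z}p_e)$, where $C$ ranges over the children of $B$.

---

**Algorithm 1.** Nested stochastic block coordinate descent at node $B$

The index $i$ ranges over the components attached to $B$. Sums over $e$ range over the lazy pairs of component $i$.

1. **Inputs:** starting point $w^{(0)}$ and accuracy $\epsilon$. Set $z=x_i=w^{(0)}$.
2. Run Lines 3–8 for $\lceil\log_4(1/\epsilon)\rceil$ epochs, then return $z$.
3. For $e=(i,j)\in Z$, set $\phi_e=x_i$ and $y_e=\nabla_jf_i(x_i)$. Draw $t$ uniformly from $\{1,\dots,\lceil16/\eta\rceil\}$. Repeat Lines 4–8, ending the epoch just after the $t$-th execution of Line 4.
4. Set $x_i\leftarrow\big(x_i+\eta z+\eta\sum_e\omega_ep_e\phi_e\big)\big/\big(1+\eta+\eta\sum_e\omega_ep_e\big)$ for all $i$.
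5. Draw at most one child, choosing $C$ with probability $\eta\nu_C$. If none is drawn, skip Lines 6 and 8.
6. Compute the estimate $G$ of $\sum_i\nabla_Cf_i(x_i)$ described below. Set $\Delta=\operatorname{prox}_{R_C/\nu_C}(z_C-G/\nu_C)-z_C$.
7. Independently for each $e=(i,j)\in Z$, with probability $\eta p_e$, set $\phi_e=x_i$ and $y_e=\nabla_jf_i(x_i)$.
8. On the blocks of $C$, add $\Delta$ to $z$ and add $\Delta/\nu_C$ to every $x_i$.

---

In Line 6, a pair outside $Z$ contributes its exact partial gradient. A lazy pair $e=(i,j)$ contributes $y_e$. Independently with probability $q_e=\min\{1,p_e/\nu_j\}$, it also contributes $(\nabla_jf_i(x_i)-y_e)/q_e$.

If $C$ is not a leaf, the proximal problem in Line 6 has the same form as the original problem, with smaller constants $a_{ij}$. We solve it by calling Algorithm 1 at $C$, starting from $z_C$, with accuracy $\eta/(256(1+A))$. Recursive calls keep the rates $\nu$ defined above.

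REMARK 2.1. *On a star, the sets of pairs queried in successive iterations are independent and identically distributed. On a deeper tree, the algorithm stays inside a sampled subtree for many queries. In both cases the sequence of pairs can be generated in advance.*

## 3. MAIN THEORY

We state the results here and prove them in the appendix.

ASSUMPTION 3.1 (BLOCK SMOOTHNESS). *Each $f_i$ is convex and differentiable, and $\nabla_jf_i$ is $a_{ij}$-Lipschitz in $w_j$. If $a_{ij}=0$, then $f_i$ does not depend on $w_j$.*

ASSUMPTION 3.2 (SEPARABLE STRONG CONVEXITY). *Each $r_j$ is proper, closed and $1$-strongly convex, and its proximal operator is known.*

As in [1], we measure error against the initial distance plus the initial Bregman divergence. An output $\hat w$ has *accuracy* $\epsilon$ if

$$\mathbb E\|\hat w-w^*\|^2\le\epsilon\Big(\|w^{(0)}-w^*\|^2+2\sum_i\mathcal B_{f_i}(w^{(0)},w^*)\Big).\tag{3.1}$$

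Throughout, $0<\epsilon\le1/16$.

DEFINITION 3.3. *An* independent method *fixes a distribution on subsets of $E$, which may depend on $a$ and $\epsilon$. At each iteration it either draws a fresh set from this distribution or takes all of $E$. It then queries every pair in the set at least once. The query points may depend arbitrarily on the set and on earlier iterations, but are chosen before the answers of the current iteration are seen. The stopping rule and the output are arbitrary.*

Let $Q(a,\epsilon)$ be the optimal worst-case expected number of queries needed for accuracy $\epsilon$. The optimum is over all randomized adaptive algorithms. The worst case is over all instances satisfying Assumptions 3.1 and 3.2, with blocks of any dimension. Let $Q_{\rm ind}(a,\epsilon)$ be the same quantity for independent methods.

THEOREM 3.4. *Algorithm 1 has accuracy $\epsilon$.*

*(a) On a star it is an independent method, and its expected number of queries is*

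$$O\Big(\Big[N+\sum_{e\in Z}p_e+\sum_{(i,j)\in E\setminus Z}\sqrt{\Lambda_j}\Big]\log\frac1\epsilon\Big).$$

*(b) On any tree with $Z=\emptyset$, its expected number of queries is at most*

$$\log\frac1\epsilon\ \sum_{(i,j)\in E}\ \prod_{C}\Big[c\,(1+\sqrt{\Lambda_C})\log(N+A)\Big].$$

*Here $c$ is an absolute constant. The product runs over the non-root nodes on the path to the child containing $j$ of the node to which $i$ is attached.*

Our main result separates dependent from independent sampling.

THEOREM 3.5. *There are absolute constants $c_1,c_2>0$ such that the following holds. For all integers $k\ge5$ and $b\ge48k^{3/2}$, there is a matrix $a$ with $D=2b^3$ and $N\le2kb^{3k+1}$ such that, for every $\epsilon\le1/16$,*

$$Q(a,\epsilon)\le(c_1k\log D)^k\,N\log\frac1\epsilon,\qquad Q_{\rm ind}(a,\epsilon)\ge\frac{c_2}{k^{5/2}}\,D^{\frac13-\frac1{k-1}}\,N\log\frac1\epsilon .$$

*The upper bound is attained by Algorithm 1.*

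Every fixed $k\ge5$ gives a gap polynomial in $N$. Taking $k=\lceil\sqrt{\log b}\,\rceil$ gives $Q_{\rm ind}/Q\ge D^{1/3-o(1)}$. The next theorem is the converse.

THEOREM 3.6. *For every matrix $a$ and every $\epsilon\le1/16$,*

$$Q_{\rm ind}(a,\epsilon)=O\Big(N\log\frac1\epsilon+D^{1/3}(\log N)^6\,Q(a,\epsilon)\Big).$$

*This is attained by Algorithm 1 on a star, with $Z$ and $(p_e)$ determined explicitly by $a$.*

COROLLARY 3.7. *The smallest exponent $\gamma$ such that*

$$Q_{\rm ind}(a,\epsilon)\le D^{\gamma}\,\mathrm{polylog}(N)\,\big(Q(a,\epsilon)+N\log(1/\epsilon)\big)$$

*holds for all $a$ and $\epsilon$ is $\gamma=1/3$.*

REMARK 3.8. *The lower bounds do not assume that iterates lie in the span of earlier gradients, or that queries are bounded. For $\epsilon\le4^{-N-2}$, the lower bound in Theorem 3.5 also holds for methods that choose their sampling distribution at random before starting.*

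## 4. EVALUATION

Our evaluation is analytical. We define the matrix of Theorem 3.5 and compare the guarantees of different methods on it.

### 4.1 The Separating Family

Let $M=b^3$. A *line in direction $l$* is a subset of $[M]^k$ obtained by fixing all coordinates except the $l$-th.

The blocks are indexed by $(l,x)$, with $l\in[k]$ and $x\in[M]^k$. The components are indexed by $(l,\ell,r)$, where $\ell$ is a line in direction $l$ and $r\in\mathbb Z/b\mathbb Z$. We call $l$ the *stage*. The nonzero entries of $a$ are the following, always with $x\in\ell$.

| Kind of pair | Component | Block | $a_{ij}$ |
|---|---|---|---|
| Light | $(l,\ell,r)$ | $(l,x)$ | $1/b$ |
| Heavy | $(l,\ell,r)$, $l\ge2$ | $(l-1,x)$, where $x_l\equiv r\pmod b$ | $b^2$ |
| Closing | $(1,\ell,r)$ | $(k,x)$ | $1/b$ |

Each stage has $N_0=bM^k$ light pairs. There are $N_0$ closing pairs and $(k-1)M^k$ heavy pairs. Hence $D=2M$ and $kN_0\le N\le2kN_0$.

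### 4.2 Algorithms for Comparison

The largest row sum of $a$ has order $b^4$, and the largest column sum has order $b^2$. Table 1 evaluates published bounds using these quantities. We allow every method to skip pairs outside $E$.

**Table 1:** Data passes per factor of $\log(1/\epsilon)$, for fixed $k$.

| Method | Data passes |
|---|---|
| ASBCD with optimal sampling [1] | $O(D^{4/3})$ |
| Katyusha [5] | $O(D^{2/3})$ |
| Accelerated coordinate descent [9, 10] | $O(D^{1/3})$ |
| Every independent method | $\Omega(D^{1/3-1/(k-1)})$ |
| Algorithm 1 | $O(\log^kD)$ |

For large $k$, no independent method improves much on accelerated coordinate descent here. Nested sampling needs only polylogarithmically many passes.

## 5. RELATED WORK

One line of research samples components. Accelerated variance reduction with independent samples [5, 6, 7] matches the lower bound of Woodworth and Srebro [12]. Heterogeneous smoothness constants are treated in [13, 14]. A second line samples blocks. There, independent sampling attains the accelerated rates of [9, 10], and a matching lower bound for span algorithms appears in [15].

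Doubly stochastic methods combine the two [1, 2, 3, 4]. In particular, Konečný, Qu and Richtárik [3] optimize a joint distribution using the constants $L_{ij}$, and Shen et al. [4] add acceleration. The arbitrary sampling framework allows any distribution over subsets [11, 16]. All of these schemes are independent methods in the sense of Definition 3.3.

Random reshuffling can improve particular update rules such as SGD [17]. Theorem 3.5 instead separates dependent sampling from independent sampling with *every* update rule. We know of no earlier polynomial separation of this kind for (1.1).

Algorithm 1 is assembled from known ingredients:

- The extrapolated block step comes from accelerated coordinate descent [9, 10].
- Separate query points for different components appear in [6, 7].
- The pull toward snapshots is the negative momentum of [5, 7], with the random refresh of [8].
- Inexact block solves and nested acceleration appear in [18, 19].

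Our lower bounds use Nesterov's chain [20], random embeddings with flat regions [12, 21], and expander decomposition [22]. The new elements are the separating family, the one-way routes that make it hard, and the matching exponent.

## 6. CONCLUSION

Optimizing a sampling distribution does not in general give an optimal stochastic block coordinate method. The worst-case price of independence has exponent exactly $1/3$ in the number of blocks per component.

Our results count queries rather than arithmetic operations, and the hard instances are high-dimensional and not quadratic. We leave open whether the separation holds for least squares. We also leave open the exact value of $Q(a,\epsilon)$ for a general matrix.

## APPENDIX

## A. PROOF OF THE MAIN THEORY

We first prove four lemmas. The first two analyze Algorithm 1, and the other two give lower bounds.

LEMMA A.1. *Under Assumption 3.1, for every $(i,j)\in E$,*

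$$\frac{\|\nabla_jf_i(x)-\nabla_jf_i(y)\|^2}{2a_{ij}}\le\mathcal B_{f_i}(x,y)\le\frac12\Big(\sum_{l}\sqrt{a_{il}}\,\|x_l-y_l\|\Big)^2.$$

PROOF. For the left inequality, take a gradient step of length $1/a_{ij}$ in block $j$ on the nonnegative function $\mathcal B_{f_i}(\cdot,y)$. For the right one, write $x-y$ as a convex combination of single-block vectors, with weights proportional to $\sqrt{a_{il}}\|x_l-y_l\|$. Then apply convexity and block smoothness. □

To analyze Algorithm 1 at a node, translate so that the minimizer is $0$. Then move the affine part of each $f_i$ at $0$ into the functions $R_C$. The algorithm is invariant under these changes. We now have $f_i=\mathcal B_{f_i}(\cdot,0)$ and $0\in\partial R_C(0)$. Define

$$\Psi=\sum_if_i(x_i)+\sum_{e=(i,j)\in Z}\omega_ef_i(\phi_e)+\tfrac12\|z\|^2 .$$

LEMMA A.2. *Let $\hat x_i$ be the points produced by Line 4, and put $V=\sum_if_i(\hat x_i)+\frac12\|z\|^2$. Set $\Delta=0$ if no child is drawn. With an exact proximal step, one execution of Lines 4–8 satisfies*

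$$\mathbb E\Psi^+\le\Psi-\eta V-\tfrac18\mathbb E\|\Delta\|^2 .$$

PROOF. Put $g_i=\nabla f_i(\hat x_i)$, $g=\sum_ig_i$, and $\mathcal B_e=\mathcal B_{f_i}(\phi_e,\hat x_i)$. Line 4 says that

$$\hat x_i-x_i=\eta(z-\hat x_i)+\eta\sum_e\omega_ep_e(\phi_e-\hat x_i).$$

By convexity, $f_i(\hat x_i)-f_i(x_i)\le\langle g_i,\hat x_i-x_i\rangle$ and $\langle g_i,\hat x_i\rangle\ge f_i(\hat x_i)$. Thus

$$f_i(\hat x_i)-f_i(x_i)\le\eta\langle g_i,z\rangle-\eta f_i(\hat x_i)+\eta\sum_e\omega_ep_e\big[f_i(\phi_e)-f_i(\hat x_i)-\mathcal B_e\big].$$

In expectation, Line 7 cancels the differences $f_i(\phi_e)-f_i(\hat x_i)$. Lines 4 and 7 therefore contribute at most

$$\eta\langle g,z\rangle-\eta\sum_if_i(\hat x_i)-\eta\sum_{e\in Z}\omega_ep_e\mathcal B_e.\tag{A.1}$$

Suppose $C$ is drawn, and put $h=1/\nu_C$. By Lemma A.1, Line 8 raises $\sum_if_i(x_i)$ by at most $h\langle g_C,\Delta\rangle+\Lambda_Ch^2\|\Delta\|^2/2$. Since $-\Delta/h-G\in\partial R_C(z_C+\Delta)$, strong convexity gives

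$$\tfrac12\|z_C+\Delta\|^2-\tfrac12\|z_C\|^2\le-h\langle G,z_C+\Delta\rangle-h\|z_C+\Delta\|^2-\tfrac12\|\Delta\|^2.$$

We use $h\le1/16$, $\Lambda_Ch^2\le1/16$, and the inequalities

$$\|z_C+\Delta\|^2\ge\tfrac12\|z_C\|^2-\|\Delta\|^2,\qquad h\langle g_C-G,\Delta\rangle\le h^2\|G-g_C\|^2+\tfrac14\|\Delta\|^2.$$

The contribution of Line 8 is then at most

$$-h\langle G,z_C\rangle-\tfrac h2\|z_C\|^2+h^2\|G-g_C\|^2-\tfrac18\|\Delta\|^2.$$

The estimate $G$ is unbiased, and $C$ is drawn with probability $\eta/h$. So the first two terms have expectation $-\eta\langle g,z\rangle-\eta\|z\|^2/2$. By Lemma A.1, the third has expectation at most

$$\eta\sum_{e=(i,j)\in Z}\frac{\|\nabla_jf_i(\hat x_i)-y_e\|^2}{p_e}\le\eta\sum_{e\in Z}\omega_ep_e\mathcal B_e.$$

Adding (A.1) proves the lemma. □

**Networks.** Both lower bounds use the following structure. A *$\theta$-network of depth $T$* is a finite directed graph with layers $0,\dots,2T$ and arcs between consecutive layers. It comes with a probability distribution on the paths through all layers. Nodes in even layers are labeled by components, and nodes in odd layers by blocks.

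Let $\pi_u>0$ and $\pi_{uv}>0$ be the probabilities that the path uses the node $u$ and the arc between $u$ and $v$. We require:

- If adjacent nodes $u,v$ have labels $i,j$, then $\pi_{uv}^2\le\theta^2a_{ij}\pi_u\pi_v$.
- The successors of each node have distinct labels, and so do its predecessors.

Initially no block node is *revealed*. A query to $(i,j)$ reveals a node $v$ labeled $j$ if $v$ has a neighbor $u$ labeled $i$ satisfying one of these conditions:

- **Forward:** $v$ is a successor of $u$, and $u$ is in layer $0$ or has a revealed neighbor.
- **Backward:** $v$ is a predecessor of $u$, and $u$ has a revealed predecessor.

For simultaneous queries, the conditions refer to the state before the batch. Note that a node which is the only predecessor of each of its successors cannot be newly revealed backward.

Let $\tau$ be the number of block nodes on an independent random path that are revealed when the algorithm stops.

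LEMMA A.3. *Suppose an algorithm has accuracy $\epsilon\le1/16$ and bounded expected cost on all instances with matrix $a$. For every $\theta$-network whose depth is sufficiently large in terms of $\theta$ and $\epsilon$, there is a random instance on which*

$$\mathbb E\,e^{-6\theta\tau}\le4\epsilon,\qquad\text{and hence}\qquad\mathbb E\tau\ge\frac{\log(1/\epsilon)}{12\theta}.\tag{A.2}$$

PROOF. *Step 1: the functions.* Let $\lambda=1/(8\theta^2)$, and let $q\in(0,1)$ solve $\lambda(1-q)^2=q$. Then

$$\log(1/q)\le(1-q)/\sqrt q\le3\theta.$$

Take $w^{(0)}=0$ and $r_j=\frac12\|w_j\|^2$. Give each node $v$ labeled $j$ its own coordinate $\xi_v$ in block $j$. For a component node $u$, define

$$I_u=\sum_{v\to u}\frac{\pi_{uv}}{\sqrt{\pi_u\pi_v}}\,\xi_v,\qquad O_u=\sum_{u\to v}\frac{\pi_{uv}}{\sqrt{\pi_u\pi_v}}\,\xi_v .$$

In the last layer, use the constant $O_u=\sqrt{\pi_u}\,q^{T+1}$ instead.

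Let $H$ be the Huber function, equal to $t^2/2$ on $[0,1]$ and to $t-1/2$ beyond. For $\delta\ge0$, put

$$\psi(I,O)=2H\big(\operatorname{dist}((I,O),K_\delta)\big),\qquad K_\delta=\{O\ge I-2\delta,\ O\ge-\delta\}.$$

The function $\psi$ is convex, Lipschitz and $2$-smooth. If $|I|\le\delta$, the projection onto $K_\delta$ leaves $I$ unchanged. Therefore

$$\partial_I\psi=0\ \text{ if }|I|\le\delta,\qquad\nabla\psi=0\ \text{ if }|I|,|O|\le\delta.\tag{A.3}$$

Let $f_i$ be the sum of one term for each node $u$ labeled $i$. The term is $-\lambda(1-q)\sqrt{\pi_u}\,O_u$ in layer $0$, and $\lambda\psi(I_u,O_u)$ otherwise.

Consider the linear map from block $j$ to the forms $I_u,O_u$ with $u$ labeled $i$. Its matrix has at most one nonzero entry per row and two per column, each of square at most $\theta^2a_{ij}$. So $f_i$ has block constant at most $4\lambda\theta^2a_{ij}=a_{ij}/2$.

*Step 2: the minimizer.* For $\delta=0$, set $\xi_v^*=\sqrt{\pi_v}\,q^t$ in layer $2t-1$. In layer $2t$ with $t\ge1$, this gives $(I_u,O_u)=\sqrt{\pi_u}(q^t,q^{t+1})$. Near these points $\psi=(I-O)^2/2$. The derivative of the objective in $\xi_v$ is

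$$\sqrt{\pi_v}\,\big[q^t+\lambda(2q^t-q^{t-1}-q^{t+1})\big]=0,$$

so $\xi^*$ is the minimizer. Its squared norm is $\sum_{t=1}^Tq^{2t}$.

In $2\sum_i\mathcal B_{f_i}(0,\xi^*)$, layer $0$ contributes nothing, and layer $2t$ contributes $q^{2t+1}$ for $0<t<T$. The last layer contributes at most $2\lambda q^{2T}$. For large $T$ and small $\delta>0$, the right side of (A.2)'s accuracy requirement (3.1) is thus at most $3\epsilon\|\xi^*\|^2$. The minimizer tends to $\xi^*$ as $\delta\to0$.

Let $U$ be the sum of $(\xi_v^*)^2$ over the unrevealed nodes. Since $q^{2t}$ is decreasing,

$$\mathbb EU\ge\mathbb E\sum_{t=\tau+1}^Tq^{2t}\ge\big(\mathbb E\,e^{-6\theta\tau}-q^{2T}\big)\|\xi^*\|^2.\tag{A.4}$$

*Step 3: large queries.* Let $\Gamma\ge1$ be a common Lipschitz constant of the $f_i$. Fix a convex $C^2$ function $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Write $w_{(i)}$ for the blocks of $w$ with $a_{ij}>0$. Replace $f_i$ by

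$$f_i+\varrho\,\chi\Big(\frac{h_i-f_i}{\varrho}\Big),\qquad h_i(w)=2\Gamma\sqrt{\varrho^2+\|w_{(i)}\|^2}-(2\Gamma+3)\varrho.$$

This is a convex nondecreasing function of $(f_i,h_i)$, so it is convex. Its block constants are at most $a_{ij}/2+O(\Gamma^2/\varrho)$.

For large $\varrho$, the new function satisfies Assumption 3.1 and equals $f_i$ on a ball about $0$ containing the minimizer in its interior. It equals $h_i$ once $\|w_{(i)}\|$ exceeds a radius of order $\varrho$.

*Step 4: hiding the coordinates.* Set $\xi_v=\langle\mathbf e_v,w_j\rangle$. The vectors $\mathbf e_v$ in each block form a uniformly random orthonormal family in $\mathbb R^d$, independently across blocks. Queries beyond the radius of Step 3 give no information about these vectors. We may therefore restrict attention to queries of bounded norm.

Consider the first $K$ queries. After each batch, give the algorithm all coordinates $\xi_v$ of its query points, together with the vectors of all newly revealed nodes. Suppose the unrevealed coordinates of each query point contribute at most $\delta$ in absolute value to each $I_u$ and $O_u$. Then, by (A.3), this information determines the oracle answers.

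Let $S_j$ be the span of the query vectors and revealed vectors in block $j$. Let $\zeta$ be the largest norm of the projection of an unrevealed vector onto its space $S_j$. Conditional on the information given, the random family is invariant under orthogonal maps fixing $S_j$ pointwise. For an unrevealed $v$, there are two ways its projection can grow:

- A query adds to $S_j$ a unit vector $\mathbf u$ with $\mathbb E\langle\mathbf u,\mathbf e_v\rangle^2\le1/(d-\dim S_j)$.
- Revealing another vector adds a unit vector $\mathbf u$ with $|\langle\mathbf u,\mathbf e_v\rangle|\le\zeta^2/\sqrt{1-\zeta^2}$, by orthogonality of the family.

The number of additions is bounded independently of $d$. By induction, $\zeta\to0$ in probability as $d\to\infty$, and the supposition above holds with probability tending to one.

An output of norm at least $2\|\xi^*\|$ has squared distance at least $\|\xi^*\|^2\ge U$ from the embedded $\xi^*$. For a smaller output, the same argument shows that its unrevealed coordinates tend to zero. By Markov's inequality, the probability of more than $K$ queries tends to zero as $K\to\infty$, uniformly in $d$.

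Choosing $\delta$ small and then $\varrho,K,d$ large, we obtain $\mathbb EU\le3.5\,\epsilon\|\xi^*\|^2$. With (A.4) and large $T$, this gives the first claim. The second follows from Jensen's inequality and $4\epsilon\le\sqrt\epsilon$. □

Now view $E$ as a bipartite graph. Let $\Xi$ be the maximum of $|E'|\sqrt{\kappa\alpha}$ over nonempty edge sets $E'\subseteq E$. Here $\kappa$ is the minimum degree of the graph formed by $E'$, and $\alpha=\min_{e\in E'}a_e$.

LEMMA A.4. *For every matrix, $\ \Xi\log(1/\epsilon)=O\big((\log N)^{7/2}\,Q(a,\epsilon)\big)$.*

PROOF. Fix a maximizing $E'$. Let $\beta=1/(4\log_2 2N)$, and measure the volume of a vertex set by its degrees in $E'$. Repeatedly split a part along any cut having fewer than $\beta$ times the volume of its smaller side in edges. Charge the removed edges to that side. Each vertex is charged at most $\log_2 2N$ times, so at least half of $E'$ remains.

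Every resulting piece with an edge has conductance at least $\beta$ and minimum degree at least $\beta\kappa$. Cheeger's inequality [23] states that its simple random walk has second eigenvalue at most $1-\beta^2/2$. The piece is bipartite, so its spectrum is symmetric. Hence, for some $t_0=O(\log^3N)$, the $t_0$-th component-to-block step from any start uses each edge of the piece $P$ with probability at most $2/|P|$.

Choose a uniformly random remaining edge and traverse it toward its block. Continue by simple random walk in its piece. The prefixes of this walk form a $\theta$-network with $\theta=(\beta\kappa\alpha)^{-1/2}$.

Each node has at most one predecessor, so nodes on a path are revealed in order. Mark the first component-to-block step and every $t_0$-th one after it. Passing $s$ marked steps requires their labels to form a subsequence of the queries.

Suppose $Q_P$ queries go to the piece $P$, and put $y=2Q_P/|P|$. For a random path in $P$, the expected number of marked steps passed is at most

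$$\sum_{s\ge1}\min\Big\{1,\binom{Q_P}{s}\Big(\frac2{|P|}\Big)^s\Big\}\le\sum_{s\ge1}\min\Big\{1,\frac{y^s}{s!}\Big\}=O(y).$$

The path lies in $P$ with probability at most $2|P|/|E'|$. An algorithm with expected cost $Q$ therefore has $\mathbb E\tau=O(t_0Q/|E'|)$. Lemma A.3 completes the proof. □

We now prove the three theorems.

PROOF OF THEOREM 3.4. We use induction on the height of the tree. Let $\Delta$ be the exact step in Line 6. By Lemma A.1 and the induction hypothesis, a recursive call has error $\mathbf d$ with

$$\mathbb E\|\mathbf d\|^2\le\frac{\eta}{256(1+A)}(1+A)\|\Delta\|^2=\frac\gamma8\|\Delta\|^2,\qquad\gamma=\frac\eta{32}.$$

Lemma A.1 and Young's inequality give

$$f_i(x+v)\le(1+\gamma)f_i(x)+\frac{1+1/\gamma}2\Big(\sum_j\sqrt{a_{ij}}\|v_j\|\Big)^2.$$

The analogous inequality holds for $\frac12\|z\|^2$. So the potential after the inexact step is at most $(1+\gamma)\Psi^++(1+1/\gamma)\|\mathbf d\|^2$. The last term in Lemma A.2 absorbs this error, leaving

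$$\mathbb E\Psi_t\le(1+\gamma)\big(\mathbb E\Psi_{t-1}-\eta\,\mathbb EV_t\big).$$

Let $V_0=\sum_if_i(x_i)+\frac12\|z\|^2$ at the start of the epoch. By (2.1), $\Psi_0\le2V_0$. For $T=\lceil16/\eta\rceil$ we have $(1+\gamma)^T<2$, and hence

$$\frac1T\sum_{t=1}^T\mathbb EV_t\le\frac{2\Psi_0}{\eta T}\le\frac{V_0}4.$$

The left side is the expected value of $V_0$ in the next epoch. This proves (3.1).

On a star, Line 3 can be done within a full pass. Every other iteration queries an independent, identically distributed set of pairs, at points already determined. Its expected cost is at most

$$\eta\Big(2\sum_{e\in Z}p_e+\sum_{(i,j)\in E\setminus Z}\nu_j\Big).$$

Since $T\le17/\eta$, part (a) follows.

On any tree, a child $C$ is drawn at most $17\nu_C$ times per epoch in expectation. Each recursive call has $O(\log(N+A))$ epochs. Multiplying these bounds along paths proves (b). □

PROOF OF THEOREM 3.5. We use the matrix of Section 4.1.

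*Upper bound.* For a prefix $\sigma\in[M]^l$, let $W_\sigma$ consist of the blocks $(l',x)$ with $l'\ge l$ and $x$ extending $\sigma$. The root is $W_\emptyset$. For $l<k$, the children of $W_\sigma$ are:

- the sets $W_{\sigma t}$ for $t\in[M]$;
- if $l\ge1$, the single blocks $(l,x)$ with $x$ extending $\sigma$.

For $l=k$, the set $W_\sigma$ is a leaf.

A component of stage $l$ is attached to some $W_\sigma$ with $|\sigma|=l-1$. It meets at most two blocks of a child $W_{\sigma t}$. Each of those blocks meets $b$ components attached to $W_\sigma$, with constants $1/b$. Hence $\Lambda_{W_{\sigma t}}\le2$. The other children have $\Lambda=b^2$, and are met by these components only through heavy pairs.

There are at most $N/b$ heavy pairs, and $\log(N+A)=O(k\log D)$. Theorem 3.4(b) gives the upper bound.

*Lower bound, Step 1: rarely sampled routes.* Fix an independent method. Let $\bar s$ be the expected size of its random set, and put $p=16\bar s/N_0$. Call a pair *frequent* if its inclusion probability exceeds $p$. At most $N_0/16$ pairs are frequent.

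For $y=(y_2,\dots,y_k)$, let $\ell_y$ be the line in direction $1$ with these remaining coordinates. Given $y$, a residue $r$ and $x\in[M]^k$, write

$$x^{[l]}=(x_1,\dots,x_l,y_{l+1},\dots,y_k).$$

The *route* $x$ starts at the component $(1,\ell_y,r)$ and visits the blocks $(1,x^{[1]}),\dots,(k,x^{[k]})$ in order. Between stages $l-1$ and $l$, it passes through the stage-$l$ component whose line contains $x^{[l]}$ and whose residue is $y_l\bmod b$. It enters that component by a heavy pair and leaves by a light pair. The *destination* of the route is $(x_2,\dots,x_k)$.

For uniform $(y,r,x)$, the light pair used at each stage is uniform among the $N_0$ light pairs of that stage. So the route contains a frequent light pair with probability at most $1/16$.

By Markov's inequality, there is a set $Y$ containing at least three quarters of all $y$ with the following property. Each $y\in Y$ has a residue $r_y$ for which at most a quarter of the routes contain a frequent light pair. For $y\in Y$, discard those routes and the routes with destination outside $Y$. At least $M^k/2$ remain.

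Next, repeatedly delete any nonempty class of remaining routes of either kind below:

- all routes with a given prefix of length $l\in\{1,\dots,k-1\}$, if there are fewer than $M^{k-l}/(4k)$;
- all routes with a given destination, if there are fewer than $M/(4k)$.

Each of these $k$ rules removes at most $M^k/(4k)$ routes in total. The surviving set $\Omega_y$ therefore has at least $M^k/4$ routes.

*Step 2: the network.* A *round* starts at a node labeled $(1,\ell_y,r_y)$ and follows a uniform route in $\Omega_y$. It has one block node for each surviving prefix of length $1,\dots,k$. It has one component node after each such prefix of length less than $k$.

Routes with the same destination $y'$ merge, through closing pairs, into one end node labeled $(1,\ell_{y'},r_{y'})$. Each end node starts a fresh copy of the next round. We use as many rounds as Lemma A.3 requires.

The deletion rules give $\pi_{uv}^2/(\pi_u\pi_v)\le4k/M$ on light and closing arcs. This ratio equals $1$ on heavy arcs. The labels of successors, and of predecessors, are distinct. Since $M=b^3$, we have a $\theta$-network with

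$$\theta=2\sqrt k/b.$$

*Step 3: crossing a round.* Say that a round *opens* when its starting node first has a revealed neighbor. The first round is open from the start.

A block node of stage less than $k$ is the only predecessor of its successor, so it cannot be newly revealed backward. Thus the nodes along each prefix of length $k-1$ are revealed in order, after their round opens.

Fix a destination $y'$. Consider all stage-$k$ block nodes of the round with

$$(x_2,\dots,x_{k-1})=(y'_2,\dots,y'_{k-1}).$$

This class is closed under sharing a predecessor and under sharing a successor. Its first revealed member must therefore be revealed forward, from a component node whose predecessor is already revealed. The class also contains every predecessor of the end node $y'$.

Consequently, the next round at $y'$ can open only after the following event. For some $x_1\in[M]$, the $k-1$ light pairs of the surviving prefix $(x_1,y'_2,\dots,y'_{k-1})$ are queried in distinct iterations after the current round opens.

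None of these pairs is frequent. Put $s=(2M)^{-1/(k-1)}/p$, with $s=\infty$ if $p=0$. Condition on the history when the round opens. By independence and a union bound, the probability of reaching the specified next round within $s$ sampled iterations and without a full pass is at most

$$M(sp)^{k-1}=\tfrac12.$$

If $p=0$, this probability is zero.

*Step 4: counting queries.* Fix a path. Call an opened round *slow* unless the next round on the path opens that quickly. Each opened round is slow with conditional probability at least $1/2$.

A run with $t$ sampled iterations and $t'$ full passes has at most $1+t/s+t'$ slow rounds. The expected cost $Q$ of the method is at least $\bar s\,\mathbb Et+N\,\mathbb Et'$. Each round has $k$ block nodes on the path, so

$$\mathbb E\tau\le2k\Big(1+\frac{16D^{1/(k-1)}Q}{N_0}\Big).$$

Lemma A.3 gives $\mathbb E\tau\ge b\log(1/\epsilon)/(24\sqrt k)$. Since $b\ge48k^{3/2}$ and $\log(1/\epsilon)>2$, it follows that

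$$Q\ge\frac{N_0\,b\log(1/\epsilon)}{1536\,k^{3/2}D^{1/(k-1)}}.$$

Substituting $N_0\ge N/(2k)$ and $b=(D/2)^{1/3}$ proves the theorem.

For Remark 3.8, take an equally weighted disjoint union of these networks, one for each possible set of frequent pairs. There are at most $2^N$ of them. Let $\tau'$ be the path count in the network matching the distribution that the method chooses. Lemma A.3 gives $\mathbb Ee^{-6\theta\tau'}\le2^{N+2}\epsilon\le\sqrt\epsilon$. Steps 3 and 4 then apply to $\tau'$. □

PROOF OF THEOREM 3.6. We choose $Z$ and its rates, and apply Theorem 3.4(a).

First make every pair with $a_e\le\Xi^2/N^3$ lazy, with $p_e=3\Xi/N$. These pairs cost $O(\Xi)$ in total and contribute at most $1/3$ to each sum in (2.1).

Every entry is at most $\Xi^2$. The other pairs therefore fall into $J=O(\log N)$ classes of the form $a_e\in[\alpha,2\alpha)$. Each class has $\sum_e\sqrt{a_e}\le\sqrt2\,\Xi$, so

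$$\sum_j\sqrt{\Lambda_j}\le\sum_{e\in E}\sqrt{a_e}=O(J\Xi).\tag{A.5}$$

Within one class, repeatedly remove a vertex of minimum degree and assign its remaining edges to it. Let $\kappa_v$ be the number of edges assigned to $v$.

Fix $\kappa\ge1$. When the first vertex with $\kappa_v\ge\kappa$ is removed, the remaining graph has minimum degree at least $\kappa$. Hence $\sqrt{\kappa\alpha}\sum_{v:\kappa_v\ge\kappa}\kappa_v\le\Xi$. Summing over dyadic $\kappa$ gives

$$\sum_v\kappa_v^{3/2}\sqrt\alpha=O(\Xi\log N).\tag{A.6}$$

Make the edges assigned to a component $i$ lazy, with $p_e^2=12J\kappa_i\alpha$. Over all classes, they contribute at most $1/3$ to (2.1). By (A.6), their total cost is $O(\Xi\log^{5/2}N)$.

For the edges assigned to a block $j$, compare $D\alpha$ with $\Lambda_j$. If $D\alpha\le\Lambda_j$, make them lazy with $p_e^2=12D\alpha$. Otherwise leave them outside $Z$. A row has at most $D$ entries, so these edges also contribute at most $1/3$ to (2.1). Up to a constant, their cost is

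$$\kappa_j\min\{\sqrt{D\alpha},\sqrt{\Lambda_j}\}\le D^{1/3}\big(\kappa_j^{3/2}\sqrt\alpha\big)^{2/3}\big(\sqrt{\Lambda_j}\big)^{1/3}\le D^{1/3}\big(\kappa_j^{3/2}\sqrt\alpha+\sqrt{\Lambda_j}\big).$$

Summing over blocks and classes with (A.5) and (A.6), we obtain

$$Q_{\rm ind}(a,\epsilon)=O\Big(\big(N+D^{1/3}\,\Xi\log^{5/2}N\big)\log\frac1\epsilon\Big).$$

Lemma A.4 now gives the theorem. □

PROOF OF COROLLARY 3.7. Theorem 3.6 gives the inequality with $\gamma=1/3$. For $\gamma<1/3$, fix $k\ge5$ with $1/3-1/(k-1)>\gamma$ and let $b\to\infty$ in Theorem 3.5. Since $\log N=O(k\log D)$, the inequality fails. □
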